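# The exact mini-batch size for convergence of the SIHT algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-batch Stochastic Iterative Hard Thresholding (SIHT) algorithm solves sparse finite-sum problems using a fixed number of terms per iteration. Damadi and Shen stated that, under restricted strong smoothness and a growth condition, its function values form a supermartingale and converge with probability one once the mini-batch size exceeds a quantity that stays bounded as the number $N$ of terms grows. We show that this statement is false, and we find the correct mini-batch size under the same assumptions. It is a positive fraction of $N$. We determine it exactly for step-sizes between $0.382/L_s$ and $1/L_s$ when $N$ exceeds an explicit bound, and up to a factor of 9 in all other cases. Below the threshold, the function values can be periodic and nonconstant for every realization of the mini-batches. We then show that square summable step-sizes remove the restriction. If the gradient is Lipschitz on sparse subspaces, the function values converge with probability one for every fixed mini-batch size, including one. This needs only a weak bound on the individual gradients in place of the growth condition, and it needs neither convexity, bounded iterates, nor a Sard-type assumption.

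## 1 Introduction

This paper is about the sparse finite-sum problem

$$
(\mathrm P):\qquad \min\ f(x):=\frac1N\sum_{i=1}^N f^{(i)}(x)\quad\text{s.t.}\quad x\in C_s:=\{x\in\mathbb R^n:\|x\|_0\le s\},
$$

where $N\ge2$, $1\le s<n$, and each $f^{(i)}$ is continuously differentiable. The Iterative Hard Thresholding (IHT) algorithm (Blumensath & Davies, 2008; Beck & Eldar, 2013) takes a gradient step and keeps the $s$ largest entries. When $N$ is large, one replaces the gradient by a mini-batch average, which gives Algorithm 1.

> **Algorithm 1 (mini-batch SIHT).**
> **Require:** $X^0=x^0\in C_s$, step-sizes $\gamma_k>0$, and a mini-batch size $b\in\{1,\dots,N\}$.
> **For** $k=0,1,\dots$
> 1. Draw $B^k$ uniformly among the $b$-element subsets of $\{1,\dots,N\}$, independently of the past.
> 2. Compute $\mathcal G(X^k,B^k)$, where $\mathcal G(x,B):=\frac1b\sum_{i\in B}\nabla f^{(i)}(x)$.
> 3. Choose $X^{k+1}\in H_s\big(X^k-\gamma_k\mathcal G(X^k,B^k)\big)$.

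Damadi & Shen (2022) study a constant step-size $\gamma$ with $\alpha:=L_s\gamma<1$. They assume that $f$ is bounded below and $L_s$-restricted strongly smooth, and that a growth condition holds with a constant $\rho$ (Definition 3). Their Theorem 4 states that $(f(X^k))$ is a supermartingale and converges with probability one if

$$
b\ \ge\ N\Big/\Big(1+\frac{1-\alpha}{1+\alpha}\cdot\frac{N-1}{\rho-1}\Big).\tag{1}
$$

Condition (1) controls the variance of the mini-batch gradient on a fixed set of coordinates. Thresholding, however, chooses the coordinates after the mini-batch is drawn, and it favors those on which the error is large. We show that, because of this, (1) is not sufficient. The correct condition is

$$
b\ \ge\ N\,\frac{\rho-1}{\rho-1+R(\alpha)^2},\qquad R(\alpha):=\frac{(1-\alpha)(3-\alpha)}{1+2\alpha-\alpha^2},\tag{2}
$$

in the sense made precise below. For example, let $\alpha=1/2$ and $\rho=2$. Then (1) admits $b=3$ for every $N\ge3$, while for large $N$ convergence is guaranteed if and only if $b\ge 49N/74$.

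### Summary of Contributions

- We prove a stochastic descent property of hard thresholding that accounts for the dependence of the support on the mini-batch (Theorem 1). It yields convergence of the function values and, under strict inequalities, stationarity of the accumulation points (Theorem 2).
- Whenever (2) fails, we construct a problem that satisfies the smoothness, boundedness and growth assumptions of Damadi & Shen (2022) and on which the function values never converge (Theorem 3).
- We conclude that (2) is necessary and sufficient when $\alpha\ge(3-\sqrt5)/2$ and $N$ exceeds an explicit bound. For all $\alpha$ and $N$ it is correct up to a factor of 9 (Theorem 4).
- For square summable step-sizes we prove convergence with probability one for every fixed $b\ge1$, without the growth condition (Theorem 5). This covers sparse least squares and sparse logistic regression with arbitrary data.

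## 2 Related work

Most analyses of stochastic hard thresholding assume restricted strong convexity. Under it, Nguyen et al. (2017) prove linear convergence up to a noise floor. The floor is removed by variance reduction in Shen & Li (2018) and by growing mini-batches in Zhou et al. (2018).

Without convexity, Xu et al. (2019) give complexity bounds using mini-batches that grow or depend on the target accuracy, or using variance reduction. Bergamaschi et al. (2024) analyze an IHT method whose stochastic estimates satisfy accuracy conditions along the run. Atenas et al. (2026) prove convergence of the function values along bounded trajectories of a proximal method whose sample size tends to infinity.

The closest work for a constant step-size and a fixed mini-batch size is Damadi & Shen (2022), whose setting we adopt. Their growth condition is a coordinatewise form of the strong growth condition (see Vaswani et al., 2019). We know of no earlier counterexample to their theorem and no earlier lower bound on $b$ in their setting. Our counterexample uses two known techniques: interpolation of prescribed values and gradients (Taylor et al., 2017), and the use of cycles to disprove convergence (Goujaud et al., 2023).

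The closest work for diminishing step-sizes is Davis et al. (2020), which covers stochastic projected steps on closed sets. It assumes bounded iterates, a weak Sard property and a descent property; the last two hold for stratifiable problems. Theorem 5 makes none of these assumptions. It is a sparse counterpart of the unconstrained theorem of Bertsekas & Tsitsiklis (2000), whose crossing argument we use in the last step of the proof. Our Lyapunov function ignores entries below a scale that depends on the step-size. This is related in spirit to the selection of nearby strata by Chzhen & Schechtman (2026) for subgradient descent on semialgebraic functions.

## 3 Definitions

We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{supp}x$ for the support of $x$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\nabla_Sf:=(\nabla f)_S$.

**Definition 1 (Restricted strong smoothness).** A function $f$ is $L_s$-RSS if
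$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{L_s}2\|y-x\|^2\qquad\text{for all }x,y\in C_s.$$

**Definition 2 (Hard thresholding).** $H_s(z)$ is the set of points of $C_s$ nearest to $z$. Its elements are the vectors $z_J$, where $J$ indexes $s$ entries of $z$ of largest absolute value.

Ties in Algorithm 1 may be broken by any deterministic rule that does not use future mini-batches. Let $\mathcal F_k:=\sigma(B^0,\dots,B^{k-1})$. Each $X^k$ takes finitely many values, so all expectations below exist.

**Definition 3 (Growth condition).** The growth condition holds with constant $\rho>1$ if

$$
\frac1N\sum_{i=1}^N\big(\partial_jf^{(i)}(x)\big)^2\le\rho\,\big(\partial_jf(x)\big)^2\qquad\text{for all }j\text{ and all }x\in\mathbb R^n.\tag{G}
$$

Damadi & Shen (2022) impose this inequality, with $c=N\rho$, summed over an arbitrary random set of at most $s$ indices. Taking singletons shows that their assumption is equivalent to (G).

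**Definition 4 (Admissible problem).** Given $N$, $L_s$ and $\rho$, Problem (P), with any $n$ and $s$, is *admissible* if $f$ is bounded below, $f$ is $L_s$-RSS, and (G) holds.

Finally, put

$$
r:=\sqrt{\frac{(\rho-1)(N-b)}{b}},\qquad \beta(t):=N\,\frac{\rho-1}{\rho-1+t^2}.
$$

For $t\ge0$ we have $r\le t$ if and only if $b\ge\beta(t)$. Thus (2) says that $r\le R(\alpha)$.

## 4 Results

We first estimate the error of a sample average. We then use these estimates to find the mini-batch size required by a constant step-size. The last subsection treats diminishing step-sizes. All proofs are in the Appendix.

### 4.1 Stochastic results for the sample average

The first lemma identifies $r$ as a bound on the relative error of every coordinate of a mini-batch gradient. It also shows that large errors are rare.

**Lemma 1.** *Let $u_1,\dots,u_N\in\mathbb R$ satisfy $\sum_iu_i=0$ and $\sum_iu_i^2\le N(\rho-1)$. Let $B$ be a uniform $b$-element subset and $d:=\frac1b\sum_{i\in B}u_i$. Then*

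$$
\mathbb E\,d=0,\qquad |d|\le r,\qquad \mathbb E\,d^4\le\frac{8N(\rho-1)}{b^2}\,\mathbb E\,d^2 .
$$

The fourth moment bound is used through the next lemma, which says that truncation removes little of the variance.

**Lemma 2.** *Let $d$ be a bounded random variable with $\mathbb E\,d=0$ and $\mathbb E\,d^4\le\nu\,\mathbb E\,d^2$, where $0<\nu\le\delta^2/8$. Then for every $t\in\mathbb R$,*

$$
\mathbb E\min\{(t-d)^2,\delta^2\}\ \ge\ (1-2\nu/\delta^2)\,\mathbb E\,d^2 .
$$

### 4.2 Stochastic results for hard thresholding with a constant step-size

We begin with a deterministic inequality. Its right-hand side involves only the current support, and not the support selected by thresholding.

**Lemma 3.** *Let $x\in C_s$ and $I\supseteq\operatorname{supp}x$ with $|I|=s$. Let $p\in\mathbb R^n$, $\omega>1$ and $\Omega:=\omega/(\omega-1)$. Suppose that $z_j=x_j-\kappa_jp_j$ with $0\le\kappa_j\le2/(1+\omega)$ for all $j$. Then every $y\in H_s(z)$ satisfies*

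$$
2\langle p,y-x\rangle+\|y-x\|^2\le\sum_{j\in I,\ p_j\ne0}p_j^2\,h(\kappa_j,t_j),
$$

*where $t_j:=\big((\omega-1)x_j+p_j\big)/(\omega p_j)$ and*

$$
h(\kappa,t):=\Omega(1-\kappa)^2-1-\Omega\,\omega\min\Big\{(t-\kappa)^2,\ \frac{(1-\kappa)^2}{\omega^2}\Big\}.
$$

Taking expectations gives the descent property under either of two conditions on the mini-batch size:

$$
r\le1-\alpha,\tag{B1}
$$

$$
r\le\min\{1,R(\alpha)\}\quad\text{and}\quad b\ge256\,\rho\,(1-\alpha)^{-6}.\tag{B2}
$$

**Theorem 1.** *Assume (G). Let $\gamma>0$, and let $\alpha\in(0,1)$ be any number satisfying (B1) or (B2). Then for every $x\in C_s$ and every selection $Y(B)\in H_s(x-\gamma\mathcal G(x,B))$,*

$$
\mathbb E_B\Big[\langle\nabla f(x),Y(B)-x\rangle+\frac{\alpha}{2\gamma}\|Y(B)-x\|^2\Big]\le0 .
$$

Together with restricted strong smoothness, this gives convergence.

**Theorem 2.** *Let (P) be admissible and $\gamma_k\equiv\gamma$. Suppose that $\alpha=L_s\gamma\in(0,1)$ satisfies (B1) or (B2). Then $(f(X^k))$ is a supermartingale and converges to a finite limit with probability one.*

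*If the inequalities in that condition are strict, then also $\sum_k\mathbb E\|X^{k+1}-X^k\|^2<\infty$, and with probability one every accumulation point $x^*$ satisfies $x^*\in H_s(x^*-\gamma\nabla f(x^*))$.*

The next theorem shows that $R(\alpha)$ cannot be replaced by a larger number.

**Theorem 3.** *Let $N\ge2$, $\rho>1$, $L_s>0$ and $\gamma_k\equiv\gamma$ with $\alpha=L_s\gamma\in(0,1)$. Suppose that $b<\beta(R(\alpha))$. Then for every $s\ge1$ there are an admissible problem with $C^\infty$ terms and a starting point for which $(f(X^k))$ is the same nonconstant periodic sequence for all realizations of the mini-batches.*

Combining the last two theorems gives our main result.

**Theorem 4.** *Let $\gamma_k\equiv\gamma$ with $\alpha=L_s\gamma\in(0,1)$.*

*(a) Suppose that $\alpha\ge(3-\sqrt5)/2$ and $N\ge256\rho^2/\big((\rho-1)(1-\alpha)^6\big)$. Then the following are equivalent:*

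1. *$b\ge\beta(R(\alpha))$, that is, (2) holds.*
2. *$(f(X^k))$ is a supermartingale for every admissible problem and starting point.*
3. *$(f(X^k))$ converges with probability one for every admissible problem and starting point.*

*(b) For all $\alpha$ and $N$, statements 2 and 3 hold if $b\ge\beta(1-\alpha)$, and both fail if $b<\beta(R(\alpha))$. Moreover, $\beta(1-\alpha)\le9\,\beta(R(\alpha))$.*

**Remark 1.** Like (1), the threshold in Theorem 4 is uniform over the dimension, and the problems in Theorem 3 have large $n$. However, (1) is already insufficient for $n=2$.

Take $s=b=1$, $N=2$, $\gamma=0.9$, $x^0=(1,0)$, and
$$f(x)=\tfrac12\|x-(1,1)\|^2,\qquad f^{(1)}=1.2f,\qquad f^{(2)}=0.8f.$$
Then $L_s=1$ and $\rho=1.04$, and the right-hand side of (1) is $19/22<1$.

Suppose that the nonzero entry of $X^k$ is $t\in[1,1.08]$. Drawing $f^{(1)}$ moves the iterate to the other axis, with entry $1.08$. Drawing $f^{(2)}$ keeps the axis and gives the entry $1+0.28(t-1)$. Hence $2f(X^{k+1})-1$ equals $0.08^2$ in the first case and is at most $0.0224^2$ in the second. Both cases occur infinitely often, so $(f(X^k))$ diverges with probability one.

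### 4.3 Stochastic results for hard thresholding with diminishing step-sizes

Theorem 3 rules out small mini-batches for a constant step-size. Condition (G) is also restrictive, since it forces every $\partial_jf^{(i)}$ to vanish wherever $\partial_jf$ does. Diminishing step-sizes remove both limitations.

In this subsection $f_*:=\inf_{C_s}f$ is finite, and $W:=1+f-f_*$. We use a two-sided smoothness condition on sparse subspaces:

$$
\|\nabla_Sf(x)-\nabla_Sf(y)\|\le L\|x-y\|\qquad\text{whenever }|S|\le s\text{ and }x,y\text{ are supported in }S.\tag{S}
$$

For convex $f$, (S) follows from RSS with $L=L_s$. For nonconvex $f$ it is an additional assumption.

Let $\mu(x)$ be the $s$-th largest absolute value of an entry of $x$. In place of (G) we assume that, for some $A>0$, all $i$ and all $x\in C_s$,

$$
|\partial_jf^{(i)}(x)|\le
\begin{cases}
A\sqrt{W(x)},& j\in\operatorname{supp}x,\\
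A\big(\sqrt{W(x)}+\mu(x)\big),& j\notin\operatorname{supp}x.
\end{cases}\tag{N}
$$

This is a sparse analogue of the expected smoothness condition of Khaled & Richtárik (2023).

**Claim 1.** *Condition (N) holds if (P) is admissible. It also holds if every $f^{(i)}$ is RSS and bounded below on $C_s$.*

In particular, the least squares and logistic losses satisfy (S) and (N) for all data. The next lemma shows that thresholding differs from a step on the current support only in small entries.

**Lemma 4.** *Assume (N) and $0<\gamma\le1/(3A)$. Let $x\in C_s$ satisfy $W(x)\le\Lambda$, and put $G:=2A\sqrt\Lambda$ and $S:=\operatorname{supp}x$. For any mini-batch $B$, let $g:=\mathcal G(x,B)$, $u:=x-\gamma g_S$ and $y\in H_s(x-\gamma g)$. Then $\|g_S\|_\infty\le G$, and for each $j$ either $y_j=u_j$ or $\max\{|y_j|,|u_j|\}\le\gamma G$.*

We therefore evaluate $f$ after flattening the small entries. For $\lambda>0$ define

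$$
\chi(t):=\min\{1,\max\{0,|t|-1\}\},\qquad \phi_\lambda(t):=\int_0^t\chi(v/\lambda)^2\,dv,\qquad \Phi_\lambda x:=(\phi_\lambda(x_j))_{j=1}^n,
$$

and let $\Phi_0x:=x$. With $\lambda$ of order $\sqrt\gamma$, the error in one step is of order $\gamma^2$, as it is for unconstrained stochastic gradient descent.

**Lemma 5.** *In the setting of Lemma 4, assume also (S) and $\gamma\le1/L$. Then*

$$
|f(\Phi_{\lambda_1}x)-f(\Phi_{\lambda_2}x)|\le6sG\,|\lambda_1-\lambda_2|\qquad\text{for }\lambda_1,\lambda_2\in[0,G/L].\tag{3}
$$

*Moreover, for $\lambda:=G\sqrt{\gamma/L}$ and every mini-batch size,*

$$
\mathbb E_B\,f(\Phi_\lambda y)\le f(\Phi_\lambda x)-\frac\gamma2\sum_{j:\,|x_j|\ge2\lambda}\big(\partial_jf(x)\big)^2+4sLG^2\gamma^2.\tag{4}
$$

**Theorem 5.** *Let $f$ be bounded below on $C_s$, and assume (S) and (N). Let $(\gamma_k)$ be nonincreasing with $\sum_k\gamma_k^2<\infty$. Then, for every fixed $b\in\{1,\dots,N\}$, the sequence $(f(X^k))$ converges to a finite limit with probability one.*

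*If in addition $\sum_k\gamma_k=\infty$, then with probability one*

$$
\min\big\{|X^k_j|,\ |\partial_jf(X^k)|\big\}\to0\qquad\text{for every }j.
$$

*In particular, every accumulation point $x^*$ satisfies $\nabla_{\operatorname{supp}x^*}f(x^*)=0$.*

**Remark 2.** One cannot conclude that $\nabla f(x^*)=0$ when $\|x^*\|_0<s$. Take $s=b=1$, $n=N=5$ and $f^{(i)}(x)=\frac12\sum_jw_{ij}(x_j+1)^2$, where $w_{ii}=-3$ and $w_{ij}=2$ for $j\ne i$. This problem is admissible and satisfies (S).

Let $x^0=0$ and $\gamma_k=1/(k+2)$. If $X^k\ge0$ and $i$ is drawn, then before thresholding entry $i$ is at least $3\gamma_k$ and all other entries are at least $-2\gamma_k$. Hence $X^k\ge0$ and $\partial_jf(X^k)\ge1$ for all $k$ and $j$. Theorem 5 gives $X^k\to0$, although $\nabla f(0)\neq0$. Li (2026) finds a similar attraction to nonminimizing points for stochastic subgradient methods.

## 5 Conclusion

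With a constant step-size and under the growth condition, mini-batch SIHT needs a fixed fraction of the data at each iteration to guarantee convergence of its function values. We found this fraction exactly for $L_s\gamma\ge(3-\sqrt5)/2$ and large $N$, and up to a factor of 9 otherwise. The exact value for smaller step-sizes remains open. With square summable step-sizes and a gradient that is Lipschitz on sparse subspaces, one sample per iteration is enough.

## References

- F. Atenas, A. Jofré, P. Pérez-Aros, D. Torregrosa-Belén. A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka–Łojasiewicz condition. arXiv:2608.05460, 2026.
- A. Beck, Y. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. *SIAM J. Optim.* 23, 2013.
- M. Bergamaschi, A. Cristofari, V. Kungurtsev, F. Rinaldi. Probabilistic iterative hard thresholding for sparse learning. arXiv:2409.01413, 2024.
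- D. Bertsekas, J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10, 2000.
- T. Blumensath, M. Davies. Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.* 14, 2008.
- E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
- S. Damadi, J. Shen. Convergence of the mini-batch SIHT algorithm. arXiv:2209.14536, 2022.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.
- B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: a constructive approach. *IEEE Control Syst. Lett.* 7, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.
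- J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.
- N. Nguyen, D. Needell, T. Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. *IEEE Trans. Inform. Theory* 63, 2017.
- J. Shen, P. Li. A tight bound of hard thresholding. *JMLR* 18, 2018.
- A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
- S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
- Y. Xu, R. Jin, T. Yang. Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems. *NeurIPS*, 2019.
- P. Zhou, X. Yuan, J. Feng. Efficient stochastic gradient hard thresholding. *NeurIPS*, 2018.

## Appendix: Proofs

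### A.1 Proof of Lemma 1

If $b=N$ then $d=0$, so assume $b<N$. Put $\Sigma:=\sum_iu_i^2$ and $m:=\min\{b,N-b\}$. Clearly $\mathbb E\,d=0$. Since $bd=\sum_iu_i(\mathbf 1_{i\in B}-b/N)$, the Cauchy–Schwarz inequality gives $(bd)^2\le\Sigma\,b(N-b)/N$. Hence $|d|\le r$.

The variance formula for sampling without replacement gives

$$
\mathbb E(bd)^2=\frac{b(N-b)}{N(N-1)}\,\Sigma\ \ge\ \frac{m\Sigma}{2N}.
$$

Because $\sum_{i\in B}u_i=-\sum_{i\notin B}u_i$, the variable $bd$ is, up to sign, a sum of $m$ terms sampled without replacement. By Hoeffding (1963, Theorem 4), the expectation of a continuous convex function of such a sum is at most its expectation under sampling with replacement. Therefore

$$
\mathbb E(bd)^4\le\frac mN\sum_iu_i^4+3m(m-1)\frac{\Sigma^2}{N^2}\le\frac{4m\Sigma^2}{N}\le8\Sigma\,\mathbb E(bd)^2 .
$$

Divide by $b^4$ and use $\Sigma\le N(\rho-1)$. ∎

### A.2 Proof of Lemma 2

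Put $\sigma^2:=\mathbb E\,d^2$. Jensen's inequality gives $\sigma^4\le\nu\sigma^2$, so $\sigma^2\le\delta^2/8$.

Suppose that $t^2\le\delta^2/2$. We use $\min\{v,\delta^2\}\ge v-v^2/(4\delta^2)$ and $(t-d)^4\le8(t^4+d^4)$. The expectation in the lemma is then at least

$$
t^2+\sigma^2-\frac{2t^4+2\nu\sigma^2}{\delta^2}\ \ge\ \Big(1-\frac{2\nu}{\delta^2}\Big)\sigma^2 .
$$

Suppose that $t^2>\delta^2/2$. Since $(t-d)^2\ge t^2/2-d^2$, the minimum is at least $\delta^2/4-d^2$. Its expectation is at least $\delta^2/4-\sigma^2\ge\sigma^2$. ∎

### A.3 Proof of Lemma 3

Write $y=z_J$ with $J$ as in Definition 2. The left-hand side equals $\sum_j[(y_j-x_j+p_j)^2-p_j^2]$. The $j$-th term of this sum is:

- $0$ if $j\notin I\cup J$;
- $(1-\kappa_j)^2p_j^2-p_j^2$ if $j\in I\cap J$;
- $(p_j-x_j)^2-p_j^2$ if $j\in I\setminus J$;
- $(\kappa_j^2-2\kappa_j)p_j^2$ if $j\in J\setminus I$.

In the last case $z_j=-\kappa_jp_j$ and $2\kappa_j\ge(1+\omega)\kappa_j^2$, so the term is at most $-\omega z_j^2$. The sets $J\setminus I$ and $I\setminus J$ have the same size, and retained entries are at least as large in absolute value as discarded ones. Thus $\sum_{J\setminus I}z_j^2\ge\sum_{I\setminus J}z_j^2$, and the left-hand side is at most

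$$
\sum_{j\in I}\Big[\max\big\{(1-\kappa_j)^2p_j^2,\ (p_j-x_j)^2-\omega z_j^2\big\}-p_j^2\Big].
$$

If $p_j=0$, the bracket is zero because $\omega>1$. If $p_j\neq0$, completing the square gives

$$
(p_j-x_j)^2-\omega z_j^2=\Omega p_j^2\big[(1-\kappa_j)^2-\omega(t_j-\kappa_j)^2\big].
$$

Also $(1-\kappa_j)^2p_j^2=\Omega p_j^2\big[(1-\kappa_j)^2-(1-\kappa_j)^2/\omega\big]$. Hence the bracket equals $p_j^2h(\kappa_j,t_j)$. ∎

### A.4 Proof of Theorem 1

Put $a:=\nabla f(x)$ and $p:=\gamma a/\alpha$. If $a_j\ne0$, then by (G) the numbers $u_i=\partial_jf^{(i)}(x)/a_j-1$ satisfy the hypotheses of Lemma 1. If $a_j=0$, then all $\partial_jf^{(i)}(x)$ vanish, and we take $u_i=0$. In both cases $\mathcal G_j(x,B)=(1+d_j)a_j$, with $d_j$ as in Lemma 1. Thus

$$
x_j-\gamma\mathcal G_j(x,B)=x_j-\kappa_jp_j,\qquad\kappa_j:=\alpha(1+d_j).
$$

Either condition gives $r\le1$, so $0\le\kappa_j\le\alpha(1+r)$.

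The quantity inside the expectation in the theorem is $\alpha/(2\gamma)$ times the left-hand side in Lemma 3. The set $I$ and the numbers $t_j$ do not depend on $B$. It therefore suffices to find $\omega>1$ with $\alpha(1+r)\le2/(1+\omega)$ such that $\mathbb E\,h(\kappa_j,t)\le0$ for all $j$ and $t$. We use

$$
\mathbb E(1-\kappa_j)^2=(1-\alpha)^2+\alpha^2\,\mathbb E\,d_j^2 .
$$

*Case (B1).* Define $\omega$ by $2/(1+\omega)=\alpha(2-\alpha)$, which is at least $\alpha(1+r)$. Then $\Omega=\big(1+(1-\alpha)^2\big)/\big(2(1-\alpha)^2\big)$, and $\mathbb E\,d_j^2\le(1-\alpha)^2$. Dropping the last term of $h$ and writing $v=\alpha(1-\alpha)$, we get

$$
\mathbb E\,h(\kappa_j,t)\le\tfrac12\big(1+(1-\alpha)^2\big)(1+\alpha^2)-1=-v+\tfrac12v^2\le0 .
$$

*Case (B2).* Take $\omega=1/(\alpha(2-\alpha))$. Direct calculation gives

$$
\Omega=\frac1{(1-\alpha)^2},\qquad\frac2{1+\omega}=\alpha\big(1+R(\alpha)\big)=1-\frac{(1-\alpha)^2}{1+\alpha(2-\alpha)}.\tag{5}
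$$

Put $\delta:=(1-\alpha)^2/2$. Then $1-\kappa_j\ge\delta$ and $1/\omega\ge\alpha$. Consequently, with $t':=t/\alpha-1$,

$$
\mathbb E\,h(\kappa_j,t)\le\Omega\alpha^2\Big(\mathbb E\,d_j^2-\omega\,\mathbb E\min\{(t'-d_j)^2,\delta^2\}\Big).
$$

The inequality $r\le1$ means that $N(\rho-1)\le\rho b$. By Lemma 1 and (B2), we have $\mathbb E\,d_j^4\le\nu\,\mathbb E\,d_j^2$ with

$$
\nu:=\frac{8\rho}b\le\frac{(1-\alpha)^6}{32}=\frac{(1-\alpha)^2\delta^2}8 .
$$

So Lemma 2 applies, and $1-2\nu/\delta^2\ge1-(1-\alpha)^2=1/\omega$. Hence $\mathbb E\,h(\kappa_j,t)\le0$. ∎

### A.5 Proof of Theorem 2

Let $\alpha'\in[\alpha,1)$ satisfy (B1) or (B2). By RSS and Theorem 1 applied with $\alpha'$,

$$
\mathbb E[f(X^{k+1})\mid\mathcal F_k]\le f(X^k)-\frac{\alpha'-\alpha}{2\gamma}\,\mathbb E\big[\|X^{k+1}-X^k\|^2\mid\mathcal F_k\big].
$$

The choice $\alpha'=\alpha$ shows that $(f(X^k))$ is a supermartingale. It is bounded below, so it converges with probability one.

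If the inequalities are strict, then by continuity we may take $\alpha'>\alpha$. Summing gives $\sum_k\mathbb E\|X^{k+1}-X^k\|^2<\infty$, so the conditional expectations on the right tend to zero with probability one.

Each mini-batch has conditional probability $1/\binom Nb$. Hence for every $B$ there are points $y^k_B\in H_s(X^k-\gamma\mathcal G(X^k,B))$ with $y_B^k-X^k\to0$. The point $y_B^k$ minimizes $\langle\mathcal G(X^k,B),v-X^k\rangle+\|v-X^k\|^2/(2\gamma)$ over $v\in C_s$. Passing to the limit along a subsequence with $X^k\to x^*$ gives

$$
\langle\mathcal G(x^*,B),v-x^*\rangle+\frac1{2\gamma}\|v-x^*\|^2\ge0\qquad\text{for all }v\in C_s .
$$

Averaging over $B$ replaces $\mathcal G(x^*,B)$ by $\nabla f(x^*)$. The resulting inequality says that $x^*\in H_s(x^*-\gamma\nabla f(x^*))$. ∎

### A.6 Proof of Theorem 3

By scaling we may assume $L_s=1$ and $\gamma=\alpha$. We first treat $s=1$. The iterates will climb through a sequence of support changes that increase their norm, and then slide back toward the origin along a nearly flat axis.

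**Step 1: Parameters.** The hypothesis says that $r>R(\alpha)$, and in particular $b<N$. By (5) we can choose $r'\in(R(\alpha),r)$ with $\kappa:=\alpha(1+r')<1$. Then $\omega:=2/\kappa-1$ satisfies $1<\omega<1/(\alpha(2-\alpha))$. Define $q>0$ by $1+\alpha q=1/(\omega\alpha)$. We have

$$
2q+1-\omega(1+\alpha q)^2=\frac1{\omega\alpha^2}-\frac2\alpha+1>0 .
$$

So there is $\vartheta>1+\alpha q$ with

$$
\eta:=q+\tfrac12-\tfrac\omega2\vartheta^2>0 .
$$

Put $t_k:=\vartheta^k$, and choose $K\ge1$ with $\eta t_{K-1}^2>1+\omega/2$. Choose an integer $M\ge3$ so large that $\delta:=t_K/(\alpha M)$ satisfies $\delta t_K\le1$. Then $\alpha\delta<1$.

Index the coordinates by pairs $(k,T)$, where $0\le k\le K$ and $T$ is a $b$-element subset of $\{1,\dots,N\}$. The coordinates with a given $k$ form *block* $k$.

**Step 2: States.** We define finitely many points $x$, called states. Each has a value $F(x)$ and a vector $a^x$, and some have a target block.

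- The *climbing states* are $x=t_ke_{k,T}$ with $0\le k<K$. They have $F(x)=-\omega/2$ and target block $k+1$. The entry of $a^x$ at $(k,T)$ is $-qt_k$.
- The *sliding states* are $x=m\alpha\delta\,e_{K,T}$ with $2\le m\le M$. They have $F(x)=\delta\|x\|$. Those with $m=2$ have target block $0$, and the others have no target block.

If $x$ has target block $\ell$, all entries of $a^x$ in that block equal $-t_\ell/\kappa$. All entries not yet specified equal $\delta$. Note that $F(y)\le\delta\|y\|\le1$ for every state $y$.

Define
$$Q_x(y):=F(x)+\langle a^x,y-x\rangle+\tfrac12\|y-x\|^2.$$
We claim that

$$
Q_x(y)>F(y)\qquad\text{for distinct states }x,y.\tag{6}
$$

Write $t=\|y\|$. First let $x$ be a climbing state in block $k$. Then $y$ lies on another axis. If $y$ is outside the target block, then

$$
Q_x(y)=-\tfrac\omega2+(q+\tfrac12)t_k^2+\delta t+\tfrac12t^2>\delta t\ge F(y),
$$

because $q+\frac12>\frac\omega2$ and $t_k\ge1$. If $y$ is in the target block, then $t\le t_{k+1}$. The function $-t\,t_{k+1}/\kappa+t^2/2$ decreases on $[0,t_{k+1}]$, and $1/\kappa-1/2=\omega/2$. Therefore

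$$
Q_x(y)\ge-\tfrac\omega2+(q+\tfrac12)t_k^2-\tfrac\omega2t_{k+1}^2=-\tfrac\omega2+\eta t_k^2 .
$$

This exceeds $F(y)=-\omega/2$ if $k+1<K$. It exceeds $1\ge F(y)$ if $k+1=K$.

Now let $x$ be a sliding state. Then $Q_x(y)=\langle a^x,y\rangle+\frac12\|y-x\|^2$. If $x$ has a target block and $y$ lies in it, this equals $-\frac\omega2+\frac12\|x\|^2>F(y)$. Otherwise it exceeds $\delta t\ge F(y)$. This proves (6).

**Step 3: The objective.** The function $\min_xQ_x$ is bounded below, and subtracting $\frac12\|\cdot\|^2$ from it gives a concave function. By (6), it coincides with $Q_x$ near each state $x$. Let $f$ be its convolution with a smooth even probability density of sufficiently small support.

Then $f$ is $C^\infty$ and bounded below. The function $f-\frac12\|\cdot\|^2$ is concave, so $f$ is $1$-RSS. Near each state $x$ we have $f=Q_x+c_0$, with $c_0$ independent of $x$. In particular, $f(x)=F(x)+c_0$ and $\nabla f(x)=a^x$.

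**Step 4: The individual terms.** Put $u_i(T):=r'$ for $i\in T$, and $u_i(T):=-r'b/(N-b)$ for $i\notin T$. Then

$$
\sum_iu_i(T)=0,\qquad\frac1N\sum_iu_i(T)^2=(r'/r)^2(\rho-1).
$$

All entries of $a^x$ are nonzero, and $r'<r$. So there are disjoint closed balls of a common radius, centered at the states, such that $|\partial_jf|>(r'/r)|a^x_j|$ for all $j$ on the ball around $x$. Let $\psi$ be a smooth function with values in $[0,1]$ that equals $1$ near the origin and is supported in the ball of that radius. For $\varepsilon>0$ define

$$
f^{(i)}(y):=f(y)+\varepsilon\sum_x\psi(y-x)\sum_Tu_i(T)\,a^x_{\ell(x),T}\,\sin\big(y_{\ell(x),T}/\varepsilon\big),
$$

where $x$ ranges over the states that have a target block $\ell(x)$. The average of the $f^{(i)}$ is $f$.

Outside the balls, $f^{(i)}=f$. On the ball around $x$, the root mean square over $i$ of $\partial_j(f^{(i)}-f)$ is at most

$$
(r'/r)\sqrt{\rho-1}\,|a_j^x|+O(\varepsilon),
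$$

uniformly. By compactness, this is at most $\sqrt{\rho-1}\,|\partial_jf|$ when $\varepsilon$ is small. Hence (G) holds on all of $\mathbb R^n$, and the problem is admissible.

**Step 5: The trajectory.** Let $x$ be a state with target block $\ell$. Then $\mathcal G(x,B)$ agrees with $a^x$ outside that block. Its entry at $(\ell,T)$ is $-(1+d_T)t_\ell/\kappa$, where $d_T:=\frac1b\sum_{i\in B}u_i(T)$. Lemma 1, scaled by $r'/r$, gives $|d_T|\le r'$. Moreover, $d_T=r'$ exactly when $T=B$.

So the entry of $x-\alpha\mathcal G(x,B)$ at $(\ell,B)$ is $t_\ell$, and the other entries of block $\ell$ are smaller in absolute value. The entry on the support of $x$ is $(1+\alpha q)t_{\ell-1}<t_\ell$ for a climbing state, and $\alpha\delta<1=t_0$ for a sliding state. All remaining entries equal $-\alpha\delta$. Thus the next iterate is the state $t_\ell e_{\ell,B}$.

At a sliding state with $m\ge3$ we have $\mathcal G(x,B)=a^x$. The entry on the support becomes $(m-1)\alpha\delta$ and all others become $-\alpha\delta$. The next iterate is the sliding state with index $m-1$ on the same axis.

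Start at a climbing state in block $0$. Whatever the mini-batches are, $f(X^k)-c_0$ equals $-\omega/2$ for $K$ iterations, then equals $m\alpha\delta^2$ for $m=M,\dots,2$, and then repeats.

For $s>1$, append $s-1$ coordinates. For each of them add $\frac12(y_j-2t_K)^2$ to every $f^{(i)}$, and start that coordinate at $2t_K$. These coordinates never move and are always retained, and the problem remains admissible. ∎

### A.7 Proof of Theorem 4

By Theorem 3, statements 2 and 3 both fail if $b<\beta(R(\alpha))$. For statement 2, note that a deterministic nonconstant periodic sequence is not a supermartingale.

(a) The inequality $R(\alpha)\le1$ is equivalent to $\alpha^2-3\alpha+1\le0$, which holds in the stated range. If $b\ge\beta(R(\alpha))$, then $r\le R(\alpha)\le1$ and

$$
b\ge\beta(1)=N(\rho-1)/\rho\ge256\rho(1-\alpha)^{-6}.
$$

So (B2) holds, and Theorem 2 gives statements 2 and 3.

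(b) The inequality $b\ge\beta(1-\alpha)$ is (B1), so Theorem 2 applies. Finally, $R(\alpha)\le3(1-\alpha)$ gives $\beta(1-\alpha)\le9\beta(R(\alpha))$. ∎

### A.8 Proof of Claim 1

Let $\varphi$ be $L'$-RSS and bounded below on $C_s$. Fix $x\in C_s$ and put $\Delta:=\varphi(x)-\inf_{C_s}\varphi$. If $j\in\operatorname{supp}x$ or $\|x\|_0<s$, apply RSS with $y=x-\partial_j\varphi(x)e_j/L'$. This gives $|\partial_j\varphi(x)|\le\sqrt{2L'\Delta}$.

Otherwise, choose $l\in\operatorname{supp}x$ with $|x_l|=\mu(x)$, and apply RSS with $y=x-x_le_l-\partial_j\varphi(x)e_j/L'$. This gives

$$
\big(\partial_j\varphi(x)\big)^2\le2L'\Delta+2L'\mu(x)|\partial_l\varphi(x)|+L'^2\mu(x)^2\le\big(\sqrt{2L'\Delta}+L'\mu(x)\big)^2 .
$$

For an admissible problem, take $\varphi=f$ and use $|\partial_jf^{(i)}|\le\sqrt{N\rho}\,|\partial_jf|$. In the second case, take $\varphi=f^{(i)}$ and note that $\Delta\le Nf(x)-\sum_{i'}\inf_{C_s}f^{(i')}$. This is at most a constant multiple of $W(x)$. ∎

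### A.9 Proof of Lemma 4

By (N), $\|g_S\|_\infty\le A\sqrt\Lambda\le G$.

Suppose that $\mu(x)\le\sqrt\Lambda$. Then $\|g\|_\infty\le G$. For $j\notin S$ we have $u_j=0$ and $|y_j|\le\gamma G$. If $j\in S$ and $y_j\neq u_j$, then $j$ was discarded, so $y_j=0$. The $s$ retained indices then include some $l\notin S$, and hence $|u_j|\le\gamma|g_l|\le\gamma G$.

Suppose that $\mu(x)>\sqrt\Lambda$. Then $|S|=s$. For $j\in S$ and $l\notin S$,

$$
|u_j|>(1-\gamma A)\mu(x)\ge2\gamma A\mu(x)\ge\gamma|g_l| .
$$

Hence $y=u$. ∎

### A.10 Proof of Lemma 5

The function $\phi_\lambda$ is $1$-Lipschitz and vanishes on $[-\lambda,\lambda]$. We have $\phi_\lambda(t)=\lambda\phi_1(t/\lambda)$ and $|\phi_1(v)-v\phi_1'(v)|\le5/3$ for all $v$. Differentiating in $\lambda$ therefore gives

$$
\|\Phi_{\lambda_1}x-\Phi_{\lambda_2}x\|_\infty\le2|\lambda_1-\lambda_2|\qquad(\lambda_1,\lambda_2\ge0).\tag{7}
$$

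Put $a:=\nabla f(x)$, so that $\|a_S\|_\infty\le G$. If $z$ is supported in $S$ and $\|z-x\|_\infty\le2G/L$, then (S) gives

$$
\|\nabla_Sf(z)\|_1\le sG+\sqrt s\,L\|z-x\|\le3sG.\tag{8}
$$

Now (3) follows from (7), (8) and the mean value theorem.

Since $\gamma L\le1$, we have $\gamma G\le\lambda\le G/L$. Lemma 4 then gives $\Phi_\lambda y=\Phi_\lambda u$. Put $\tilde a:=\nabla f(\Phi_\lambda x)$ and $\chi_j:=\chi(x_j/\lambda)$. Because $\chi$ is $1$-Lipschitz,

$$
\big|\chi((x_j+v)/\lambda)^2-\chi_j^2\big|\le2\chi_j|v|/\lambda+v^2/\lambda^2 .
$$

Integrating, we obtain for $j\in S$

$$
\phi_\lambda(u_j)-\phi_\lambda(x_j)=-\gamma\chi_j^2g_j+E_j,\qquad|E_j|\le\frac{\chi_j\gamma^2G^2}\lambda+\frac{\gamma^3G^3}{3\lambda^2}.
$$

Both $\Phi_\lambda u$ and $\Phi_\lambda x$ are supported in $S$, and their distance is at most $\sqrt s\,\gamma G$. Write $\epsilon:=sLG^2\gamma^2$. By (S) and $\mathbb E_B\,g=a$,

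$$
\mathbb E_Bf(\Phi_\lambda y)\le f(\Phi_\lambda x)-\gamma\sum_{j\in S}\chi_j^2\tilde a_ja_j+\sum_{j\in S}|\tilde a_j|\,\mathbb E_B|E_j|+\frac\epsilon2.\tag{9}
$$

By (S) and (7), $\|(\tilde a-a)_S\|^2\le4sL^2\lambda^2=4\epsilon/\gamma$. Since $2\tilde a_ja_j=\tilde a_j^2+a_j^2-(\tilde a_j-a_j)^2$, it follows that

$$
-\gamma\sum_{j\in S}\chi_j^2\tilde a_ja_j\le-\frac\gamma2\sum_{j\in S}\chi_j^2(\tilde a_j^2+a_j^2)+2\epsilon .
$$

Young's inequality and (8) give

$$
\sum_{j\in S}|\tilde a_j||E_j|\le\frac\gamma2\sum_{j\in S}\chi_j^2\tilde a_j^2+\frac{s\gamma^3G^4}{2\lambda^2}+\frac{s\gamma^3G^4}{\lambda^2}=\frac\gamma2\sum_{j\in S}\chi_j^2\tilde a_j^2+\frac{3\epsilon}2 .
$$

Substitute both bounds into (9). Since $\chi_j=1$ when $|x_j|\ge2\lambda$, we obtain (4). ∎

### A.11 Proof of Theorem 5

**Step 1: A stopped supermartingale.** Fix $m\ge1$ with
$$\gamma_{m-1}\le\min\{1/L,\ 1/(3A),\ 1/(32sA^2)\}.$$
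Let $w_m$ be the largest possible value of $W(X^m)$, and fix an integer $\Lambda>\max\{w_m,2\}$. Put

$$
G:=2A\sqrt\Lambda,\qquad\lambda_k:=G\sqrt{\gamma_k/L},\qquad\Gamma_k:=\sum_{i\ge k}\gamma_i^2,\qquad\tau:=\inf\{k\ge m:W(X^k)>\Lambda\}.
$$

For $k\ge m$ define

$$
U_k:=f(\Phi_{\lambda_{k-1}}X^k)-f_*+6sG\lambda_{k-1}+4sLG^2\Gamma_k\ \ge0,\qquad D_k:=\sum_{j:\,|X_j^k|\ge2\lambda_k}\big(\partial_jf(X^k)\big)^2 .
$$

The sequence $(\lambda_k)$ is nonincreasing. So (4) and (3) give, on $\{k<\tau\}$,

$$
\mathbb E[U_{k+1}\mid\mathcal F_k]\le U_k-\frac{\gamma_k}2D_k.\tag{10}
$$

Thus $(U_{k\wedge\tau})_{k\ge m}$ is a nonnegative supermartingale. By (3),

$$
U_m\le w_m+\Lambda\varepsilon_m,\qquad\varepsilon_m:=4A^2\big(12s\sqrt{\gamma_{m-1}/L}+4sL\Gamma_m\big).
$$

The number $\varepsilon_m$ does not depend on $\Lambda$, and $\varepsilon_m\to0$ as $m\to\infty$.

**Step 2: The function values are bounded.** On $\{\tau<\infty\}$, put $z:=\Phi_{\lambda_{\tau-1}}X^\tau$ and $S:=\operatorname{supp}X^\tau$. Condition (S) and the lower bound on $f$ give $\|\nabla_Sf(z)\|^2\le2L(f(z)-f_*)$. Using (S), Young's inequality and (7), we get

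$$
\Lambda-1<f(X^\tau)-f_*\le2(f(z)-f_*)+L\|X^\tau-z\|^2\le2U_\tau+16sA^2\gamma_{m-1}\Lambda\le2U_\tau+\frac\Lambda2 .
$$

Hence $U_\tau>(\Lambda-2)/4$. The maximal inequality for nonnegative supermartingales yields

$$
\mathbb P\Big(\sup_kW(X^k)=\infty\Big)\le\mathbb P(\tau<\infty)\le\frac{4(w_m+\Lambda\varepsilon_m)}{\Lambda-2}.
$$

Let $\Lambda\to\infty$ and then $m\to\infty$. This shows that $\sup_kW(X^k)<\infty$ with probability one. So, for fixed $m$, it suffices to prove the conclusions on $\{\tau=\infty\}$ for each integer $\Lambda$.

**Step 3: The function values converge.** On $\{\tau=\infty\}$, the sequence $(U_k)$ converges with probability one. By (3), $U_k-(f(X^k)-f_*)\to0$. Hence $(f(X^k))$ converges. Taking expectations in (10) and summing shows also that $\sum_k\gamma_kD_k<\infty$ with probability one on this event.

**Step 4: Stationarity.** Assume $\sum_k\gamma_k=\infty$. Fix $j$, and put $\pi_k:=\min\{|X_j^k|,|\partial_jf(X^k)|\}$. We claim that, on $\{\tau=\infty\}$ and for $k\ge m$,

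$$
\pi_{k+1}\ge\pi_k-C\gamma_k,\qquad C:=2G+4\sqrt s\,LG.\tag{11}
$$

This is trivial if $|X_j^k|\le2\gamma_kG$. Otherwise, Lemma 4 shows that $X_j^{k+1}\ne0$ and $|X_j^{k+1}-X_j^k|\le\gamma_kG$. Let $v$ be the restriction of $X^{k+1}$ to $\operatorname{supp}X^k$. Lemma 4 gives

$$
\|v-X^k\|\le3\sqrt s\,\gamma_kG,\qquad\|v-X^{k+1}\|\le\sqrt s\,\gamma_kG.
$$

The supports of $X^k$ and $X^{k+1}$ both contain $j$ and $\operatorname{supp}v$. Applying (S) on each of them gives $|\partial_jf(X^{k+1})-\partial_jf(X^k)|\le4\sqrt s\,L\gamma_kG$. This proves (11).

Fix $\epsilon>0$. For large $k$, the inequality $\pi_k\ge\epsilon$ implies $D_k\ge\epsilon^2$. By Step 3,

$$
\sum_{k:\,\pi_k\ge\epsilon}\gamma_k<\infty.\tag{12}
$$

Since $\sum_k\gamma_k=\infty$, we have $\pi_k<\epsilon$ infinitely often. Suppose that also $\pi_k\ge2\epsilon$ infinitely often. Then there are infinitely many disjoint passages from a value at least $2\epsilon$ to a value below $\epsilon$. By (11), each passage contributes at least $\epsilon/C$ to the sum in (12), which is a contradiction. Hence $\pi_k\to0$.

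The statement about accumulation points follows from the continuity of $\nabla f$. ∎
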